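\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace}
\usepackage[round]{natbib}

\newcommand{\core}{\textsc{CoRe}\xspace}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{assn}{Assumption}

\title{A Short Proof of Domain Shift Robustness\\ for Conditional Variance Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that relies on the `style' of an image can fail badly when
the distribution of the style changes. For logistic regression in a
partially linear model, Heinze-Deml and Meinshausen showed that the usual
pooled estimator almost surely has infinite worst-case loss under such
changes, whereas conditional variance regularization (\core) with an
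infinite penalty is asymptotically optimal. We give a shorter,
self-contained proof. For the pooled estimator we vary the style of one
observation: at most one value of it allows an invariant solution. For
\core we look at one group of observations, which already identifies the
invariant parameters, and then take limit points. The proof needs no
oracle estimator, no hypothetical style-free sample and no assumption of
uniform convergence. It also improves convergence in probability to
almost sure convergence.
\end{abstract}

\noindent\textbf{Keywords:} Domain shift; Distributional robustness;
Conditional variance penalty; Logistic regression; Consistency

\section{Introduction}\label{sec:intro}

Image classifiers pick up whatever is predictive in their training data.
This includes features such as brightness or posture, whose association
with the label may be quite different at test time. \citet{HM} call these
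\emph{style} features, as opposed to the stable \emph{core} features.
Their \core estimator uses repeated images of the same object and
penalizes the variation of the prediction among them. Their main result
(Theorem~1 there) concerns logistic regression under arbitrarily strong
style interventions. It says that pooling the data leads to infinite
worst-case loss, while \core approaches the smallest possible worst-case
loss. The purpose of this paper is to prove that result more simply.

We begin with an example in \S\ref{sec:example} and compare with the
original argument in \S\ref{sec:related}. The model is recalled in
\S\ref{sec:setting} and the estimators in \S\ref{sec:estimators}. The
theorem is stated and discussed in \S\ref{sec:theory}, and its complete
proof is in Appendix~\ref{sec:proof}. The paper contributes three things.
\begin{enumerate}[(i)]
\item \textbf{One observation for the pooled estimator.} We subtract the
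first-order conditions of two samples that differ in a single style
value. All other observations cancel, and so does a ridge penalty of any
size.
\item \textbf{One group for the \core estimator.} A single group of
positive probability determines both the worst-case loss and the zero set
of the penalty. What remains is a deterministic argument along a fixed
sample path.
\item \textbf{Explicit conditions.} The uniform convergence invoked in the
original proof is replaced by mere finiteness of the risk. We show that
the theorem is false if finiteness is dropped as well.
\end{enumerate}

\subsection{Motivating example}\label{sec:example}

Let the label $Y$ be uniform on $\{-1,1\}$, let the style $S$ be an
independent standard normal variable, and let $X=(1,S)^t$. The logit
$a+bS$ is safe against shifts of $S$ only if $b=0$. Suppose both labels
occur in the sample. The likelihood equations then admit a solution with
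$b=0$ only if $\sum_i(y_i-\bar y)s_i=0$. Given the rest of the data,
exactly one value of $s_1$ satisfies this equation, so the pooled
estimator has $b\neq0$ almost surely. On the other hand, requiring equal
predictions for two observations with the same label forces $b=0$. Our
proof carries both remarks over to the general model, where the
likelihood equations cannot be solved explicitly.

\subsection{Related work}\label{sec:related}

The only earlier proof we know is that of \citet[Appendix~A]{HM}; our
comments refer to the arXiv version. We keep its starting point: the
worst-case loss is infinite outside a subspace $I$ of invariant
parameters, and on $I$ the loss does not depend on the styles. The use of
first-order conditions and of within-group variation also comes from
there.

For the pooled estimator, the original proof introduces an oracle
estimator constrained to $I$ and a hypothetical sample without style. It
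shows that the oracle is the same for both samples, splits the gradient at
the oracle into two sums, and studies the conditional law of a weighted
sum of all $n$ styles. We replace these steps by one subtraction.

For \core, the original proof uses a rank count over all groups to
identify the estimator with the oracle. It then returns to the style-free
sample, introduces a population minimizer, and invokes uniform convergence
of the empirical loss without proof. On the unbounded space $I$ this
convergence can fail (\S\ref{sec:continued}). We use one group in place of
the rank count and prove consistency directly.

The remaining tools are classical. Proving consistency by compactness goes
back to \citet{Wald}, and the use of convexity to confine minimizers is
explained by \citet{HP}. That a separating direction rules out a logistic
maximum likelihood estimator is known from \citet{AA}. Showing that only
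one value of a coordinate is exceptional, given the others, is a device
familiar from the isolation lemma of \citet{MVV}. No result of these
papers is needed below.

\section{Setting}\label{sec:setting}

\subsection{Causal model and data}

Let $Y\in\{-1,1\}$ be the class and $\ID$ a real-valued identifier. We
call $G=(Y,\ID)$ the \emph{group}. In the partially linear model of
\citet{HM}, the core features are a function of $G$, and the style
features $S\in\R^q$, $q\ge1$, enter the image $X\in\R^p$ through a matrix
$W\in\R^{p\times q}$. Thus
\begin{equation}\label{eq:model}
X=k(G)+WS
\end{equation}
for a measurable function $k$. Nothing else about the structural equations
will be used.

Let $(g_i,s_i)$, $i\ge1$, with $g_i=(y_i,\id_i)$, be independent draws
from the training distribution $F_0$ of $(G,S)$. We observe $g_i$ and
$x_i=k(g_i)+Ws_i$ for $i\le n$. With the logistic loss
$\phi(t)=\log(1+e^{-t})$, the training risk and its empirical version are
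\[
L(\theta)=E_{F_0}\big[\phi(YX^t\theta)\big],\qquad
L_n(\theta)=\frac1n\sum_{i=1}^n\phi(y_ix_i^t\theta),\qquad\theta\in\R^p.
\]
The function $\phi$ is convex and $1$-Lipschitz, with $\phi'<0$ and
$\phi(t)\ge\max\{-t,0\}$.

\subsection{Domain shift robustness}

A shifted distribution $F$ keeps the law of $G$ and
equation~\eqref{eq:model}, but may change the law of $S$ given $G$. Its
distance $D_{\mathrm{style}}(F_0,F)$ from $F_0$ is the optimal transport
cost between the old and the new conditional law, averaged over $G$. The
cost is of Mahalanobis type, based on $\mathrm{Cov}_{F_0}(S\mid G)$, which
the definition takes to be finite and invertible. All we need is that
translating the style within one group gives a finite distance. The loss
under strong interventions is
\begin{equation}\label{eq:Linf}
L_\infty(\theta)=\lim_{\xi\to\infty}\;
\sup_{F:\,D_{\mathrm{style}}(F_0,F)\le\xi}E_F\big[\phi(YX^t\theta)\big],
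\end{equation}
and the \emph{invariant parameter space} is $I=\{\theta\in\R^p:W^t\theta=0\}$.

\section{Conditional variance regularization}\label{sec:estimators}

\subsection{Pooled estimator}

The pooled estimator makes no use of the identifiers. For a ridge weight
$\gamma\ge0$ it is
\begin{equation}\label{eq:pool}
\hat\theta^{pool}\in\argmin_{\theta\in\R^p}\;L_n(\theta)+\gamma\|\theta\|^2 .
\end{equation}
The original proof treats $\gamma=0$.

\subsection{\core estimator}

The \core estimator minimizes $L_n(\theta)+\lambda\hat C_\theta$. Here
$\hat C_\theta$ is the average, over the observed groups, of the empirical
within-group variance or standard deviation of the logit, the predicted
probability or the loss. As in \citet{HM}, the theorem concerns
$\lambda=\infty$, that is,
\begin{equation}\label{eq:core}
\hat\theta^{core}\in\argmin_{\theta\in I_n}L_n(\theta),\qquad
I_n=\{\theta:\hat C_\theta=0\}.
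\end{equation}
For a fixed label, the predicted probability and the loss are strictly
monotone in the logit. All versions of the penalty therefore have the same
zero set,
\[
I_n=\{\theta:\;x_i^t\theta=x_j^t\theta\text{ for all }i,j\le n
\text{ with }g_i=g_j\}.
\]

\section{Domain shift robustness for the \core estimator}\label{sec:theory}

\subsection{Robustness under strong interventions}

We work under the three conditions of \citet{HM}.

\begin{assn}\label{assn}\leavevmode
\begin{enumerate}
\item[(A1)] For some $\epsilon>0$ and every $g$, the law of $S$ given
$G=g$ under $F_0$ has a Lebesgue density that is positive on the ball
$\{\|s\|<\epsilon\}$.
\item[(A2)] The rank of $W$ is $q$.
\item[(A3)] The number $M$ of distinct values among $g_1,\ldots,g_n$
satisfies $P(M\le n-q)\to1$.
\end{enumerate}
\end{assn}

\begin{theorem}[Heinze-Deml and Meinshausen; almost sure form]\label{thm}
Let model~\eqref{eq:model} and Assumption~\ref{assn} hold.
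\begin{enumerate}[(i)]
\item For each $n$ and each $\gamma\ge0$, almost surely every solution
of~\eqref{eq:pool} satisfies
\[ L_\infty(\hat\theta^{pool})=\infty . \]
\item Let the risk $L$ be finite on $I$. Then almost surely, for every
choice of solutions of~\eqref{eq:core},
\[ L_\infty(\hat\theta^{core})\to\inf_\theta L_\infty(\theta)
\qquad\text{as }n\to\infty. \]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. Part~(ii) implies the
convergence in probability asserted in the original. Like the original,
the theorem speaks about the estimators when they exist, so in (ii) $n$
runs through the sample sizes at which~\eqref{eq:core} has a solution. A
remark after the proof shows that almost surely these are either all large
$n$ or only finitely many, and says which case occurs. We do not assume
that minimizers are unique, that $L$ attains its infimum, or that the
parameter space is compact.

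Finiteness of $L$ on $I$ holds, for instance, if $E\|k(G)\|<\infty$. It is
not listed in the original statement, but it is implied by the uniform
convergence used in the original proof. As we show next, it cannot be
omitted.

\subsection{Motivating example (continued)}\label{sec:continued}

The following variants clarify the conditions and are not used in the
proof. Let $Y$, $\ID$ and $S$ be independent and $X=(\ID,S)^t$, so that
$I=\{(a,0)^t:a\in\R\}$. Unless stated otherwise, $Y$ and $S$ are as in
\S\ref{sec:example} and $\ID\equiv1$.

\paragraph{Uniform convergence can fail.}
Since $\phi(a)-\phi(-a)=-a$, we have $L_n(a,0)-L(a,0)=-a\bar y/2$. Hence
$\sup_I|L_n-L|=\infty$ for every odd $n$. Theorem~\ref{thm} applies
nevertheless.

\paragraph{Finite risk cannot be omitted.}
Let $\ID$ take values in the positive integers and have infinite mean.
Assumption~\ref{assn} holds, $L_\infty(0)=\log2$, and $L_\infty$ is
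infinite everywhere else. With probability tending to one, $I_n=I$ and
both labels occur. Then $\hat\theta^{core}$ exists, and it is zero only if
$\sum_iy_i\,\id_i=0$. This equation has probability at most $1/2$, since
at most one value of $y_1$ satisfies it. So
$L_\infty(\hat\theta^{core})=\infty$ with probability at least $1/2-o(1)$.

\paragraph{The reading of (A1).}
One could read the original (A1) as asking for a density only inside the
ball. Our proof of (ii) covers this reading without change. Our proof of
(i), applied to each observation in turn, gives the conclusion almost
surely on the event that some $s_i$, $i\le n$, lies in the ball, and hence
for all large $n$. The claim for every fixed $n$ is false under this
reading. Indeed, let $S$ have atoms at $\pm1$, outside the ball, and let
$n=4$. With positive probability the pairs $(y_i,s_i)$ exhaust
$\{-1,1\}^2$, and then $\hat\theta^{pool}=0$ has finite loss.

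\section{Further related work}

\citet{Yang} analyze hard consistency constraints between augmented
samples as a reduction of dimension. \citet{Bai} estimate the unstable
subspace from noisy pairs and bound the target risk of a predictor fitted
to the population source risk. They also show that a predictor which uses
an unstable direction has unbounded target risk. For unregularized linear
classification, \citet{Telgarsky} shows that approximate empirical
minimizers can have arbitrarily large convex risk; our argument uses that
\eqref{eq:core} is solved exactly. Finite-sample guarantees for the
logistic maximum likelihood estimator, under stronger conditions on the
design, are given by \citet{CLM}.

\section{Conclusion}

Both halves of the robustness theorem can be read off from a small part of
the sample. One observation with a continuously distributed style keeps
the pooled estimator out of the invariant space, and one recurring group
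confines \core to it. Inside that space, the strong law of large numbers
and a limit point argument give almost sure convergence to the optimal
worst-case loss.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

\paragraph{Invariant parameter space.}
Some group $g=(y,\id)$ has positive probability, since otherwise $M=n$
almost surely, contrary to (A3). Fix such a $g$. We have
\begin{equation}\label{eq:dich}
L_\infty(\theta)=L(\theta)\ \text{ for }\theta\in I,\qquad
L_\infty(\theta)=\infty\ \text{ for }\theta\notin I .
\end{equation}
Indeed, for $\theta\in I$ the margin $YX^t\theta$ is a function of $G$,
whose law does not shift. For $\theta\notin I$, translate the style in
group $g$ by $-ryW^t\theta$ with $r>0$. This shift has finite distance and
lowers the margin in that group by $r\|W^t\theta\|^2$. By monotone
convergence, the risk tends to infinity with $r$.

\paragraph{First part.}
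Condition on $g_1,\ldots,g_n$ and $s_2,\ldots,s_n$, and write $Q_s$ for
the objective in~\eqref{eq:pool} when $s_1=s$. Suppose that $Q_s$ and
$Q_{s'}$ each have a global minimizer in $I$. The two functions agree on
$I$, so one and the same $\theta\in I$ minimizes both globally. The margin
$m=y_1x_1^t\theta$ is also the same in both samples. Subtracting the two
first-order conditions gives
\[
0=\nabla Q_s(\theta)-\nabla Q_{s'}(\theta)=\frac{y_1\,\phi'(m)}{n}\,W(s-s'),
\]
and so $s=s'$ by (A2). Thus at most one value of $s_1$ allows a pooled
estimator in $I$. By (A1) this value has conditional probability zero,
and~\eqref{eq:dich} proves (i).\footnote{The event is measurable. By
convexity it is the projection of the closed set of pairs
$((x_i,y_i)_{i\le n},\theta)$ with $\theta\in I$ and vanishing gradient,
and hence a countable union of compact sets.}

\paragraph{Second part.}
Within a group, $(x_i-x_j)^t\theta=(s_i-s_j)^tW^t\theta$. By (A1), the
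styles drawn in group $g$ are almost surely dense in the $\epsilon$-ball,
so finitely many of their differences span $\R^q$. Hence $I_n=I$ for all
large $n$. By~\eqref{eq:dich}, it remains to show that minimizers
$\theta_n$ of $L_n$ on $I$ satisfy $L(\theta_n)\to\inf_IL$.

Let $Z$ and $z_i$ be the orthogonal projections of $YX$ and $y_ix_i$ onto
$I$, so that the margins of $\theta\in I$ are $Z^t\theta$ and
$z_i^t\theta$. As $E|Z^t\theta|\le L(\theta)+L(-\theta)<\infty$ on $I$, we
have $E\|Z\|<\infty$. By the strong law, almost surely
$\frac1n\sum_{i\le n}\|z_i\|$ is bounded and $L_n\to L$ on a countable
dense subset of $I$. Also, almost surely every $z_i$ lies in the support
of $Z$. Fix such a sample path. The functions $L,L_1,L_2,\ldots$ then
share a Lipschitz constant on $I$, and therefore, along any subsequence,
\begin{equation}\label{eq:conv}
L_n(v_n)\to L(v)\qquad\text{whenever }v_n\to v\text{ in }I .
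\end{equation}
Projecting a point of $I$ onto $V=\mathrm{span}\{z_1,z_2,\ldots\}$ changes
the value of no $L_n$, and hence not that of $L$. So we may take
$\theta_n\in V$.

The sequence $\theta_n$ is bounded. Otherwise, along a subsequence,
$\|\theta_n\|\to\infty$ and $u_n=\theta_n/\|\theta_n\|$ tends to a unit
vector $u\in V$. For each $r>0$, convexity gives
$L_n(ru_n)\le L_n(0)=\log2$ as soon as $\|\theta_n\|\ge r$. So
by~\eqref{eq:conv},
\[
r\,E\big[\max\{-Z^tu,0\}\big]\le L(ru)\le\log2\qquad\text{for all }r>0 .
\]
The support of $Z$ thus lies in the half-space $\{z:z^tu\ge0\}$. Hence
$z_i^tu\ge0$ for all $i$, and $z_j^tu>0$ for some $j$ because
$0\neq u\in V$. Then $L_n(\theta_n+u)<L_n(\theta_n)$ for $n\ge j$, a
contradiction.

Finally, if $\theta_n\to\bar\theta$ along a subsequence,
then~\eqref{eq:conv} gives
\[
L(\bar\theta)=\lim L_n(\theta_n)\le\lim L_n(\theta)=L(\theta)
\qquad\text{for every }\theta\in I .
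\]
Every limit point of the bounded sequence $\theta_n$ thus minimizes the
continuous function $L$ on $I$. Hence $L(\theta_n)\to\inf_IL$, which
proves (ii). \qed

\section{Two remarks}

Neither remark is needed for Theorem~\ref{thm}.

\paragraph{Existence of the \core estimator.}
In the setting of part~(ii), call $u\in I$ \emph{separating} if $Z^tu\ge0$
almost surely and $P(Z^tu>0)>0$. If such a $u$ exists, then almost surely
$L_n$ is strictly decreasing along $u$ for all large $n$,
and~\eqref{eq:core} has no solution. Suppose there is none. The
boundedness argument above produced a separating vector using only
$\theta_n\in V$, $\|\theta_n\|\to\infty$ and $L_n(\theta_n)\le\log2$. The
nonempty sets $\{\theta\in V:L_n(\theta)\le\log2\}$ are therefore compact
for all large $n$, and~\eqref{eq:core} has a solution.

\paragraph{Missing identifiers.}
Suppose that the records are still independent and identically
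distributed, but some identifiers are missing and each such observation
forms its own group. Then (A3) yields a value $g$ that is \emph{recorded}
with positive probability. The styles recorded with it are independent and
have a density, so the first $q+1$ of them are almost surely affinely
independent. Again $I_n=I$ for all large $n$, and the rest of the proof is
unchanged.

\end{document}
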